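\documentclass[11pt]{article}
\usepackage{natbib,fullpage,amsmath,amssymb,amsthm,bm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\RCT}{\mathrm{RCT}}
\newcommand{\DC}{\bm D^{\mathrm C}}
\newcommand{\DT}{\bm D^{\mathrm T}}
\newcommand{\bhat}{\hat{\bm\beta}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof That Shadow Prices Reduce Interference Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching platforms evaluate new features with randomized controlled trials (RCTs). The two groups in such a trial draw on the same supply, which biases the standard RCT estimator. Bright, Delarue and Lobel proposed an alternative built from the shadow prices of the matching linear program. They proved that, in the fluid limit of a symmetric experiment with a sign-consistent treatment, its bias is at most that of the RCT estimator. We give a short proof of this theorem for arbitrary capacitated networks. Weak duality confines the shadow price estimator to an interval centered at the true effect, and one feasible flow keeps the RCT estimator out of the interior of that interval. The argument applies directly to the observed data, so it needs no derivatives or integrals of the value function and no convergence theory for optimal solutions. It also shows that the assumption of unique primal and dual solutions can be dropped.
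\end{abstract}

\section{Introduction}

Online platforms usually try a change on some of their users before offering it to everyone. In a marketplace, the outcome of such a test can mislead. Suppose that a delivery service sends a promotion to half of its customers. The extra orders occupy couriers who would otherwise have served the other half. The standard \emph{RCT} estimator compares the value collected from the two halves, and so it credits the promotion with value that was only moved from one group to the other.

\citet{bdl} proposed a remedy for platforms that match by solving a linear program (LP). Their \emph{shadow price} (SP) estimator values each request at the dual price of its demand constraint. Their main result, Theorem~4, compares the two estimators in the fluid limit. If users are split evenly and the treatment moves all demand types in the same direction, then the SP estimator is no more biased than the RCT estimator. In this paper we give a simpler proof of that result.

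Our proof compares both biases with a single number, which we call the \emph{concavity gap}. It measures how much more value is gained by treating the first half of the market than by treating the second half. Two applications of weak duality show that the error of the SP estimator is at most the gap. Canceling a share of the experiment's matches shows that the error of the RCT estimator is at least the gap.

The gap depends on three optimal values and on no optimal solution. This also makes the passage to the fluid limit easy. Optimal solutions can jump when the data change slightly, but optimal values are Lipschitz. Both bounds therefore hold for every realization of a finite market, up to a constant times the sampling error in the arrival counts, and the law of large numbers finishes the proof.

\section{Related Literature}

Interference bias in marketplaces was documented empirically by \citet{blake}. For markets in which customers choose among listings, \citet{johari} and \citet{li} analyze how the bias depends on the design, and \citet{murthy} study which side of the market to randomize. Another line of work, including \citet{wager} and \citet{liao}, corrects for interference using derivatives of a market equilibrium. \citet{delarue} consider pricing experiments in matching markets; we were not able to consult the proofs in that paper. In contrast to these works, we propose no new design or estimator.

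The closest work is \citet{bdl}, which contains the only earlier proof of the theorem that we know. (We use the numbering of its latest arXiv version.) That proof has two stages. The first identifies the limits of the two estimators. It shows that optimal dual solutions converge by an extreme-point argument, that optimal flows converge by complementary slackness, and that expectations converge by a maximal bound for Poisson variables (their Lemma~2, Theorem~1, and Propositions~2 and~5). The second stage studies the value of the market at every treatment fraction between zero and one. It uses the piecewise linear structure of this function to write the treatment effect as an integral of shadow prices (Propositions~1 and~6). It then splits the SP error into two integrals $\delta_+$ and $\delta_-$ and bounds them with the help of an overestimation theorem for the RCT estimator (Theorem~2). Our proof removes the first stage and reduces the second to the single line~\eqref{eq:chain}.

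Several of our ingredients come from that paper. The model and the estimators are theirs. The proportional cancellation in our Lemma~\ref{lem:bounds}(b) is the construction in Step~1 of the proof of their Theorem~2, and the doubled demand vectors in our proof are the inputs to their Two-LP estimator. The gap is also implicit in their argument, since it equals $\delta_++\delta_-$ in a symmetric experiment. Lemma~\ref{lem:bounds}(a) is textbook sensitivity analysis \citep[Chapter~5]{bt}. Our contribution is to notice that the shadow prices cancel from $\delta_++\delta_-$, and that the remaining quantity can be compared with both estimators before any limit is taken. We use no result of \citet{bdl} without proving it.

\section{The Model}

\subsection{The Platform}

\paragraph{The matching problem.} The platform operates on a finite directed graph with one source for each supply type $j$, one sink for each demand type $i$, and any number of intermediate nodes. No arc enters a source or leaves a sink. Arc $e$ has a value $v_e\in\mathbb R$ and a capacity $k_e\ge0$. For real vectors $\bm d,\bm s\ge\bm0$, the matching value is
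\begin{equation}\label{eq:lp}
\begin{aligned}
\Phi(\bm d,\bm s)=\max\quad&\bm v\cdot\bm x\\
\text{s.t.}\quad&\text{inflow at sink $i$}\le d_i&&\text{for all $i$},\\
&\text{outflow at source $j$}\le s_j&&\text{for all $j$},\\
&\text{inflow}=\text{outflow}&&\text{at all intermediate nodes},\\
&\bm0\le\bm x\le\bm k.
\end{aligned}
\end{equation}
Capacity constraints may be omitted as long as the maximum stays finite, as in bipartite matching.

\paragraph{Marginal and average values.} The dual of~\eqref{eq:lp} minimizes $\bm a\cdot\bm d+\bm b\cdot\bm s+\bm\xi\cdot\bm k$ over a polyhedron that does not depend on $(\bm d,\bm s)$. By strong duality, its minimum is $\Phi(\bm d,\bm s)$. The part $\bm a$ of an optimal dual solution is a vector of \emph{shadow prices}.

To turn an optimal flow into matches, the platform decomposes it into flows $y_p\ge0$ on source-to-sink paths, plus possibly a nonnegative circulation that serves no demand. Let $P_i$ be the set of simple paths from a source to sink $i$, and let $\nu_p$ be the sum of the arc values on path $p$. The \emph{average value} of type $i$ is
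\[
\bar v_i=\frac1{d_i}\sum_{p\in P_i}\nu_py_p,
\]
where $0/0=0$ here and below. Our results hold for every choice of optimal flow, decomposition and optimal dual solution.

\subsection{The Experimental Setting}

Supply arrives at rates $\bm\pi$. Demand arrives at rates $\bm\lambda\ge\bm0$ if nobody is treated and at rates $\bm\lambda+\bm\beta\ge\bm0$ if everybody is. In a market of density $\tau$, arrivals are the counts of independent Poisson processes at time $\tau$, and the capacities are $\tau\bm k$. We divide all counts, flows and total values by $\tau$. This turns the platform's problem into~\eqref{eq:lp} and leaves shadow prices and average values unchanged.

\begin{definition}
Let $\bm S$ be the normalized supply, and let $\bm D^{\bm r}$ be the normalized demand at arrival rates $\bm r$. The global treatment effect is
$\Delta^\tau=\E[\Phi(\bm D^{\bm\lambda+\bm\beta},\bm S)-\Phi(\bm D^{\bm\lambda},\bm S)]$.
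\end{definition}

An experiment treats each user with probability $\rho\in(0,1)$, and it is \emph{symmetric} if $\rho=1/2$. The normalized demands $\DC$ and $\DT$ of the control and treatment groups have means $(1-\rho)\bm\lambda$ and $\rho(\bm\lambda+\bm\beta)$. We write
\[
\bm D=\DC+\DT,\qquad \bhat=\frac{\DT}{\rho}-\frac{\DC}{1-\rho}.
\]

\subsection{The Experimental Data}

The platform solves~\eqref{eq:lp} at $(\bm D,\bm S)$. It selects path flows $Y_p$ and shadow prices $\bm A$ by any rule based on the arrival counts, and we let $\bar{\bm V}$ be the resulting average values. It then divides each path flow between the groups, as $Y_p=Y_p^{\mathrm C}+Y_p^{\mathrm T}$. We keep two of the three assumptions of \citet{bdl}.

\begin{assumption}[Blind matching]\label{ass:blind}
For all $i$ and $p\in P_i$, we have
$\E[Y_p^{\mathrm C}\mid\DC,\DT,\bm S]=(D_i^{\mathrm C}/D_i)\,Y_p$.
\end{assumption}

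\begin{assumption}[Sign-consistency]\label{ass:sign}
There is a sign $\sigma\in\{1,-1\}$ such that $\sigma\bm\beta\ge\bm0$.
\end{assumption}

Their remaining assumption is that the LP at $(\bm\lambda+\rho\bm\beta,\bm\pi)$ has unique optimal primal and dual solutions. We will not need it.

\section{The Two Estimators}

\subsection{Estimator Definitions}

The standard estimate of $\Delta^\tau$ is the rescaled difference between the values collected from the two groups:
\begin{equation}\label{eq:raw}
\frac1\rho\sum_p\nu_pY_p^{\mathrm T}-\frac1{1-\rho}\sum_p\nu_pY_p^{\mathrm C}.
\end{equation}
By Assumption~\ref{ass:blind}, its expectation given the arrival counts is $\bar{\bm V}\cdot\bhat$. This averaged form is the one that \citet{bdl} analyze, as they explain after the proof of their Proposition~2. We adopt the same convention, and cover~\eqref{eq:raw} itself in Appendix~\ref{app:limit}.

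\begin{definition}
The RCT and SP estimators are $\hat\Delta^\tau_\RCT=\bar{\bm V}\cdot\bhat$ and $\hat\Delta^\tau_\SP=\bm A\cdot\bhat$.
\end{definition}

These formulas make sense for all nonnegative real data $(\DC,\DT,\bm S)$.

\subsection{The Fluid Limit}

Besides duality, we use one standard fact about linear programs. Where it is finite, the optimal value of a maximization LP is a minimum of finitely many linear functions of its right-hand side, and hence is Lipschitz \citep[Section~5.2]{bt}. Writing $\norm{\cdot}$ for the $\ell_1$ norm, we can therefore fix a constant $L\ge\max_p\abs{\nu_p}$, depending only on the network, such that
\begin{equation}\label{eq:lip}
\abs{\Phi(\bm d,\bm s)-\Phi(\bm d',\bm s')}\le L\big(\norm{\bm d-\bm d'}+\norm{\bm s-\bm s'}\big).
\end{equation}
Since at most $D_i$ units reach sink $i$, we also have $\abs{\bar V_i}\le L$.

Let $\Phi_\eta=\Phi(\bm\lambda+\eta\bm\beta,\bm\pi)$. A normalized Poisson count of rate $r$ has mean $r$ and standard deviation $\sqrt{r/\tau}$, so~\eqref{eq:lip} gives
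\begin{equation}\label{eq:gte}
\Delta^\tau=\Delta+O(\tau^{-1/2}),\qquad\text{where }\Delta=\Phi_1-\Phi_0.
\end{equation}
We measure the sampling error of an experiment by
\[
\varepsilon=\norm{\bm D-(\bm\lambda+\rho\bm\beta)}+\norm{\bm S-\bm\pi}+\norm{\bhat-\bm\beta}.
\]
The same standard deviation gives $\E[\varepsilon]=O(\tau^{-1/2})$, and $\varepsilon\to0$ almost surely by the strong law of large numbers.

\section{Bias Reduction via the Concavity Gap}

\subsection{Performance in Symmetric Experiments}

We begin with two bounds on how the matching value responds to a change in demand. The proofs for this section are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:bounds}
Let $\bm a$ and $\bar{\bm v}$ be shadow prices and average values at $(\bm d,\bm s)$. Then
\begin{enumerate}
\item[(a)] $\Phi(\bm d+\bm h,\bm s)\le\Phi(\bm d,\bm s)+\bm a\cdot\bm h$ whenever $\bm d+\bm h\ge\bm0$;
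\item[(b)] $\Phi(\bm d-\bm h,\bm s)\ge\Phi(\bm d,\bm s)-\bar{\bm v}\cdot\bm h$ whenever $\bm0\le\bm h\le\bm d$.
\end{enumerate}
\end{lemma}

\begin{definition}
The concavity gap is $\kappa=(\Phi_{1/2}-\Phi_0)-(\Phi_1-\Phi_{1/2})$.
\end{definition}

To see the role of the gap, suppose that $\bm\beta\ge\bm0$ and that there is no sampling error. Apply Lemma~\ref{lem:bounds} at $(\bm\lambda+\bm\beta/2,\bm\pi)$, using part~(a) with $\bm h=\pm\bm\beta/2$ and part~(b) with $\bm h=\bm\beta/2$. The three inequalities read
\begin{equation}\label{eq:chain}
\underbrace{2(\Phi_1-\Phi_{1/2})}_{\Delta-\kappa}
\;\le\;\bm a\cdot\bm\beta\;\le\;
\underbrace{2(\Phi_{1/2}-\Phi_0)}_{\Delta+\kappa}
\;\le\;\bar{\bm v}\cdot\bm\beta.
\end{equation}
The SP estimate is thus within $\kappa$ of the truth, and the RCT estimate is at least $\kappa$ away from it (Figure~\ref{fig:line}). Our main result applies the same three inequalities to the observed data.

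\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick]
\draw[line width=6pt,violet!35] (0,0)--(6,0);
\draw[line width=6pt,green!50!black!35] (6,0)--(10,0);
\draw[->] (-1,0)--(10.4,0);
\draw (0,0.2)--(0,-0.2) node[below] {$\Delta-\kappa$};
\draw (3,0.2)--(3,-0.2) node[below] {$\Delta$};
\draw (6,0.2)--(6,-0.2) node[below] {$\Delta+\kappa$};
\node at (3,0.6) {SP estimate};
\node at (8,0.6) {RCT estimate};
\end{tikzpicture}
\caption{Where the two estimates can lie when $\bm\beta\ge\bm0$ and $\varepsilon=0$. The even split makes $\Delta$ the midpoint of the left interval.}
\label{fig:line}
\end{figure}

\begin{theorem}\label{thm:main}
Let $\rho=1/2$, and suppose that Assumption~\ref{ass:sign} holds. For all nonnegative data $(\DC,\DT,\bm S)$,
\[
\abs{\hat\Delta^\tau_\SP-\Delta}\le\kappa+4L\varepsilon
\qquad\text{and}\qquad
\sigma\big(\hat\Delta^\tau_\RCT-\Delta\big)\ge\kappa-5L\varepsilon.
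\]
\end{theorem}

Theorem~\ref{thm:main} is deterministic. We can let $\varepsilon$ tend to zero, set it equal to zero, or take expectations.

\begin{corollary}\label{cor:main}
Consider a symmetric experiment under Assumptions~\ref{ass:blind} and~\ref{ass:sign}.
\begin{enumerate}
\item[(a)] Almost surely,
$\limsup_{\tau\to\infty}\abs{\hat\Delta^\tau_\SP-\Delta}\le\kappa\le\liminf_{\tau\to\infty}\abs{\hat\Delta^\tau_\RCT-\Delta}$.
\item[(b)] All shadow prices $\bm a$ and average values $\bar{\bm v}$ at $(\bm\lambda+\bm\beta/2,\bm\pi)$ satisfy
\[
\abs{\bm a\cdot\bm\beta-\Delta}\le\kappa\le\abs{\bar{\bm v}\cdot\bm\beta-\Delta}.
\]
\item[(c)] $\abs{\E[\hat\Delta^\tau_\SP]-\Delta^\tau}\le\kappa+O(\tau^{-1/2})$ and $\abs{\E[\hat\Delta^\tau_\RCT]-\Delta^\tau}\ge\kappa-O(\tau^{-1/2})$.
\end{enumerate}
\end{corollary}

\citet{bdl} define $\mathrm{Bias}_\SP$ and $\mathrm{Bias}_\RCT$ as the distances from $\Delta$ to the limits of the two estimators. Part~(a) therefore gives their Theorem~4:
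\[
\mathrm{Bias}_\SP\le\kappa\le\mathrm{Bias}_\RCT.
\]
They evaluate the limits as $\bm a\cdot\bm\beta$ and $\bar{\bm v}\cdot\bm\beta$, and part~(b) is the theorem in that form. Part~(a) also covers degenerate markets, where the estimators may have no limit.

Both bounds can be attained at once, as a variant of the one-arc example of \citet{bdl} shows. Take $\Phi(d,s)=\min(d,s)$ with $\lambda=0$, $\beta=1$ and $\pi=1/4$. Then $\Delta=\kappa=1/4$, while $a\beta=0$ and $\bar v\beta=1/2$.

\subsection{Asymmetric Experiments}

\citet{bdl} note that their conclusion survives an uneven split if the condition with higher demand is given to the smaller group. Our argument covers this case as well. Let $g=\Phi_\rho-(1-\rho)\Phi_0-\rho\Phi_1$.

\begin{proposition}\label{prop:asym}
Suppose that $\bm\beta\ge\bm0$ and $\rho\le1/2$ (with $\sigma=1$), or that $\bm\beta\le\bm0$ and $\rho\ge1/2$ (with $\sigma=-1$). Let $m=\min(\rho,1-\rho)$. For all nonnegative data,
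\[
\abs{\hat\Delta^\tau_\SP-\Delta}\le\frac{g+2L\varepsilon}{m}
\qquad\text{and}\qquad
\sigma\big(\hat\Delta^\tau_\RCT-\Delta\big)\ge\frac{g-3L\varepsilon}{m}.
\]
In particular, $\mathrm{Bias}_\SP\le\mathrm{Bias}_\RCT$.
\end{proposition}

\section{Takeaways}

Solving the matching problem during an experiment gives the platform bounds on markets that it never observes. The dual solution bounds the values of global treatment and global control from above. The primal solution, once thinned, bounds the value of the market with less demand from below. These three bounds suffice to rank the two estimators, and they hold no matter which optimal solutions the platform's solver returns.

\appendix
\section{Bias reduction: proofs}\label{app:proofs}

\subsection{Symmetric experiments}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
(a) The optimal dual solution stays feasible when $\bm d$ becomes $\bm d+\bm h$, and its objective becomes $\Phi(\bm d,\bm s)+\bm a\cdot\bm h$. Weak duality gives the bound.

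(b) For each $i$, cancel the fraction $h_i/d_i\in[0,1]$ of the flow on every path in $P_i$. Flow is still conserved, each arc flow stays between zero and its old value, and at most $d_i-h_i$ units reach sink $i$. The new flow is therefore feasible at $(\bm d-\bm h,\bm s)$. The value removed is $\sum_i(h_i/d_i)\sum_{p\in P_i}\nu_py_p=\bar{\bm v}\cdot\bm h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Exchanging the names of the two groups replaces $(\bm\lambda,\bm\beta)$ by $(\bm\lambda+\bm\beta,-\bm\beta)$. This negates $\Delta$ and both estimators, and it preserves $\kappa$ and $\varepsilon$. We may therefore assume that $\sigma=1$ and $\bm\beta\ge\bm0$. Let $\bm h=\DT-\DC=\bhat/2$.

\textbf{Step 1: the SP estimator.} The vectors $\bm D+\bm h=2\DT$ and $\bm D-\bm h=2\DC$ are nonnegative, so Lemma~\ref{lem:bounds}(a) gives
\[
\Phi(\bm D+\bm h,\bm S)-\Phi(\bm D,\bm S)\le\bm A\cdot\bm h\le\Phi(\bm D,\bm S)-\Phi(\bm D-\bm h,\bm S).
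\]
By~\eqref{eq:lip}, the values at demands $\bm D-\bm h$, $\bm D$ and $\bm D+\bm h$ are within $L\varepsilon$ of $\Phi_0$, $\Phi_{1/2}$ and $\Phi_1$, respectively. Multiplying by two yields
\[
\Delta-\kappa-4L\varepsilon\le\hat\Delta^\tau_\SP\le\Delta+\kappa+4L\varepsilon.
\]

\textbf{Step 2: the RCT estimator.} Sampling error can make some entries of $\bm h$ negative, so we use its positive part $\bm h^+$, which satisfies $\bm0\le\bm h^+\le\bm D$. Because $\bm\beta\ge\bm0$, both $\norm{\bm h^+-\bm h}$ and $\norm{\bm h^+-\bm\beta/2}$ are at most $\norm{\bm h-\bm\beta/2}\le\varepsilon/2$. Using in turn $\abs{\bar V_i}\le L$, Lemma~\ref{lem:bounds}(b) and~\eqref{eq:lip}, we obtain
\begin{align*}
\hat\Delta^\tau_\RCT=2\bar{\bm V}\cdot\bm h
&\ge2\bar{\bm V}\cdot\bm h^+-L\varepsilon\\
&\ge2\big(\Phi(\bm D,\bm S)-\Phi(\bm D-\bm h^+,\bm S)\big)-L\varepsilon\\
&\ge2(\Phi_{1/2}-\Phi_0)-5L\varepsilon=\Delta+\kappa-5L\varepsilon.\qedhere
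\end{align*}
\end{proof}

\subsection{Passage to the fluid limit}\label{app:limit}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Each part follows from Theorem~\ref{thm:main}. For~(a), recall that $\varepsilon\to0$ almost surely. For~(b), take the data $\DC=\bm\lambda/2$, $\DT=(\bm\lambda+\bm\beta)/2$ and $\bm S=\bm\pi$, for which $\varepsilon=0$. For~(c), take expectations and use~\eqref{eq:gte} and $\E[\varepsilon]=O(\tau^{-1/2})$.
\end{proof}

The unaveraged estimator~\eqref{eq:raw} has the same expectation as $\hat\Delta^\tau_\RCT$, so part~(c) applies to it unchanged. Its absolute value is at most $2L\norm{\bm D}$, so its second moment is bounded for $\tau\ge1$. If it converges in probability to a constant, that constant is therefore the limit of its expectations, and it lies at distance at least $\kappa$ from $\Delta$.

\subsection{Asymmetric experiments}

\begin{proof}[Proof of Proposition~\ref{prop:asym}]
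Exchanging the groups now also replaces $\rho$ by $1-\rho$, and it preserves $g$ and $m$. We may thus assume that $\sigma=1$, $\bm\beta\ge\bm0$ and $m=\rho$. The vectors $\bm D+(1-\rho)\bhat=\DT/\rho$ and $\bm D-\rho\bhat=\DC/(1-\rho)$ are nonnegative. Lemma~\ref{lem:bounds}(a) and~\eqref{eq:lip} give
\[
\Delta-\frac{g+2L\varepsilon}{1-\rho}=\frac{\Phi_1-\Phi_\rho-2L\varepsilon}{1-\rho}
\le\hat\Delta^\tau_\SP\le
\frac{\Phi_\rho-\Phi_0+2L\varepsilon}{\rho}=\Delta+\frac{g+2L\varepsilon}{\rho}.
\]
Comparing the two ends shows that $g+2L\varepsilon\ge0$, and the first bound follows because $\rho\le1-\rho$. Next, $\bm0\le\rho\bhat^+\le\DT\le\bm D$. Step~2 above, with $\rho\bhat^+$ in place of $\bm h^+$, gives
\[
\hat\Delta^\tau_\RCT\ge\bar{\bm V}\cdot\bhat^+-L\varepsilon
\ge\frac{\Phi_\rho-\Phi_0-2L\varepsilon}{\rho}-L\varepsilon
\ge\Delta+\frac{g-3L\varepsilon}{\rho}.
\]
Letting $\varepsilon\to0$ yields the comparison of the biases.
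\end{proof}

\end{document}
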